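# Difference-of-Convex Learning Beyond Convexity: A Hilbert–Schmidt Criterion for the Optimality of Stationary Solutions in Noisy Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the d(irectional)-stationary solutions of a nonconvex sparse learning problem are exact global minimizers. The setting is least squares with a fixed $N\times m$ design having unit columns, Gaussian noise of level $\sigma$, and a separable difference-of-convex (dc) penalty of slope $\lambda$ that leaves the objective convex in each single variable. This includes the exact dc reformulation of $\ell_0$-penalized best subset selection. The governing quantity is the Hilbert–Schmidt (Frobenius) norm $F$ of the off-diagonal part of the Gram matrix. Let $F_K$ be its largest value over $K\ge2$ columns. For best subset selection with $\lambda\ge6\sigma\sqrt{\log m}$, consider the largest probability, over $K$-sparse signals, that some $2K$-sparse d-stationary solution is not global. For every design without parallel columns, we prove that this probability has the exact order $\min\{1,(\lambda F_K/\sigma)^2\}$, up to an additive $3m^{-2}$. Hence every such design with $m\ge2N$ needs $N\gtrsim K^2\log m$ to make it small. For designs of full column rank and arbitrary signals, we also bound the expected number of d-stationary solutions and give an algorithm that finds the best subset with any prescribed probability. For well-conditioned designs both exponents are at most $(1+\lambda/\sigma)^2F^2+1$, up to logarithmic factors.

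**Key words.** difference-of-convex programs, directional stationarity, best subset selection, global optimality, smoothed analysis

**AMS subject classifications.** 90C26, 62J07, 65K10

## 1. Introduction

Best subset selection is the basic formulation of sparse regression, and it is NP-hard [13]. Nonconvex penalties such as SCAD [8] and MCP [21] approach it by continuous programs. At the extreme of the MCP family lies the hard thresholding penalty, which reproduces its optimal value exactly [17]. Algorithms for these dc programs deliver d-stationary solutions [14], so one wants to know when such a solution is the global minimizer.

Ahn, Pang, and Xin [1] made this question the center of their study. For the usual separable penalties, they prove global optimality when the concavity of the penalty does not exceed the smallest eigenvalue of the Gram matrix. The objective is then convex. The hard thresholding penalty satisfies this condition only for orthogonal designs.

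We allow the concavity to be as large as the *diagonal* of the Gram matrix. This is the range in which coordinate descent is normally used [12], and it reaches best subset selection. The design is arbitrary and fixed, the only randomness is Gaussian noise, and no minimum signal strength is assumed. With $\Lambda=1+\lambda/\sigma$, our contributions are as follows.

- **A necessary and sufficient condition.** In the setting of the abstract, as $m\to\infty$, all $2K$-sparse d-stationary solutions of best subset selection are global with probability tending to one, uniformly over $K$-sparse signals, *if and only if* $\lambda F_K/\sigma\to0$ (Theorem 4.1).
- **A barrier for all underdetermined designs.** When $m\ge2N$, this property requires $N\gg K^2\log m$. Designs of coherence $O(N^{-1/2})$ attain that order (Corollary 4.2).
- **The number of stationary solutions.** For every penalty in our class, the d-stationary solution is unique except with probability at most $4\Lambda^2F^2$ (Theorem 3.2). For every design of full column rank, the expected number of solutions is at most $\exp(O(\Lambda^2F^2))$ times an explicit factor for each outlying eigenvalue (Theorem 3.5).
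- **Exact computation.** For every well-conditioned design, the best subset can be found with any fixed probability in time exponential in $1+\Lambda^2F^2$, up to logarithmic factors in the exponent (Theorem 4.4).

Several lines of work are close to ours. Loh and Wainwright [10] place all stationary points within statistical error of the truth, which for random designs takes only $N\gtrsim K\log m$ observations. Results on uniqueness or exact optimality [11, 21, 22, 23] assume that the concavity is dominated by a restricted eigenvalue, or that the nonzero coefficients are large. Carlsson, Gerosa, and Olsson [4] treat the hard thresholding penalty itself. They certify a stationary point when no variable is near the threshold, and they verify this for strong signals. Our concern is the remaining case, in which many variables sit at the threshold. The ratio $K^2/N$ also appears for Gaussian designs in different questions, namely certifying restricted isometry [6] and bounding a semidefinite relaxation gap [5]. We know of no earlier two-sided criterion that holds design by design.

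Our counting follows the Kac–Rice method [2]. The roles of the Hilbert–Schmidt norm and of topological degree have precedents in the theory of nonlinear transformations of Gaussian measures [15, 19]. The margin estimate in subsection 4.3 is in the spirit of the winner gap of [3], and it is used through a diagonal shift as in [7].

## 2. The dc program and its stationary solutions

Consider

$$\underset{w\in\mathbb R^m}{\text{minimize}}\quad Z(w)\triangleq\tfrac12\|y-Aw\|^2+\sum_{i=1}^m p_i(w_i),\qquad p_i(t)=\lambda_i|t|-h_i(t).\tag{1}$$

The penalty weight of [1] is absorbed in $p_i$. We assume throughout:

**(A$_0$)** The columns $a_i$ of $A\in\mathbb R^{N\times m}$ have unit length, and $y=\bar y+\sigma\xi$, where $\bar y$ is fixed, $\sigma>0$, and $\xi$ is standard Gaussian.

**(A$_p$)** We have $0<\lambda_i\le\lambda$. Each $h_i$ is convex and differentiable, $h_i'(0)=0$, $|h_i'|\le\lambda_i$, and $h_i'$ is 1-Lipschitz.

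Write

$$Q=A^TA,\qquad E=Q-I,\qquad F=\|E\|_F,\qquad b=A^Ty,\qquad\Lambda=1+\lambda/\sigma .$$

The matrix $E$ has zero diagonal. The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $D_S$ is the coordinate projection onto $S$. The letters $c,C$ denote positive absolute constants that may change from line to line.

Each $q_i(t)\triangleq t^2/2+p_i(t)$ is convex, and

$$Z(w)=\tfrac12w^TEw-b^Tw+\sum_iq_i(w_i)+\tfrac12\|y\|^2.\tag{2}$$

### 2.1. Stationary solutions

A vector $w$ is *d-stationary* if $Z'(w;d)\ge0$ for all $d$.

**Proposition 2.1.** *A vector $w$ is d-stationary if and only if*

$$z\triangleq b-Ew=w+A^T(y-Aw)$$

*satisfies $z_i\in\partial q_i(w_i)$ for all $i$. This inclusion implies*

$$|z_i-w_i|\le\lambda,\qquad\text{and}\qquad|z_i|\ge\max(\lambda_i,|w_i|)\ \text{ if }w_i\neq0.\tag{3}$$

*The pairs satisfying the inclusion form a curve $(z_i(v),w_i(v))$, parametrized by $v=z_i+w_i\in\mathbb R$. Both components are nondecreasing and 1-Lipschitz, and almost everywhere*

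$$w_i'\le z_i'+k_i,\qquad\text{where }k_i\ge0\text{ and }\int k_i\le2\lambda.\tag{4}$$

*Proof.* The characterization follows from (2). We have $\partial q_i(0)=[-\lambda_i,\lambda_i]$. For $t>0$, $q_i'(t)=t+\lambda_i-h_i'(t)$ with $0\le h_i'(t)\le\min(t,\lambda_i)$, and similarly for $t<0$. This gives (3). The parametrization is the standard one of a maximal monotone graph, and (4) holds with $k_i=(h_i'\circ w_i)'$. ∎

Off a countable set, $z_i$ determines $w_i$. We write $w=\eta(z)$ for this coordinatewise map.

### 2.2. Best subset selection

The *hard thresholding penalty* is

$$p_i(t)=\tfrac12\lambda^2-\tfrac12(\lambda-|t|)_+^2.\tag{5}$$

It satisfies (A$_p$), with $\eta_i(z)=z_i\mathbf 1\{|z_i|>\lambda\}$. Put

$$Z_0(w)=\tfrac12\|y-Aw\|^2+\tfrac12\lambda^2\|w\|_0.$$

As shown in [17], $\min Z=\min Z_0$, and every minimizer of $Z_0$ minimizes $Z$. Indeed, $Z\le Z_0$, with equality unless some $|w_i|\in(0,\lambda)$. Since $Z$ is affine in $w_i$ on $[0,\lambda]$ and on $[-\lambda,0]$, such entries can be moved to an endpoint, one at a time, without increasing $Z$.

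## 3. Uniqueness and number of stationary solutions

### 3.1. Preliminary discussion

Switching variable $i$ on or off at the threshold moves $z_j$ by $\lambda|E_{ij}|$. A pair $(i,j)$ can therefore have two stable states when both $z_i$ and $z_j$ are that close to the threshold. This has probability of order $(\lambda E_{ij}/\sigma)^2$, and summing over pairs suggests the quantity $(\lambda F/\sigma)^2$. The task is to control simultaneous switches of arbitrarily many variables.

### 3.2. A counting lemma

The lower bound in section 4 needs a slightly more general system than stationarity. Let each $e_i(\cdot)$ be either $w_i(\cdot)$ or $w_i(\cdot)-z_i(\cdot)$. In both cases $|e_i'|\le z_i'+k_i$. For $B\in\mathbb R^{m\times m}$, let $n$ be the number of solutions $v\in\mathbb R^m$ of

$$\Psi(v)\triangleq z(v)+Be(v)=b.$$

For $B=E$ and $e=w$, this is the number of d-stationary solutions.

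In this subsection $b$ is any random vector whose density $\varphi$ is bounded by a multiple of a Gaussian density. Let $\varphi_I$ be the marginal density of $b_I$. Define

$$M(I,x)=\int_{\mathbb R^I}\varphi_I\big(z_I(v)+B_{II}e_I(v)+x\big)\prod_{i\in I}z_i'(v_i)\,dv,\qquad M=\sup_{I,x}M(I,x),$$

with $\varphi_\emptyset=M(\emptyset,\cdot)=1$.

**Lemma 3.1.** *Suppose that $\varphi(b)\le H\rho^{|R|}\varphi_{R^c}(b_{R^c})$ for every index set $R$. Put $L=1+2\lambda\rho$.*

(a) *We have $\mathbb E n\le HM\sum_TL^{|T|}|\det B_{TT}|$, where the sum is over all index sets $T$, including the empty set.*

(b) *If $H=1$ and $\delta\triangleq L\sum_i|B_{ii}|+L^2\|B\|_F^2\le1/4$, then $\mathbb E n\le1+4\delta$.*

*Proof.* (a) The area formula for Lipschitz maps [9] gives $\mathbb E n=\int\varphi(\Psi)|\det D\Psi|\,dv$. Moreover,

$$\det D\Psi=\sum_T\det B_{TT}\prod_{i\in T}e_i'\prod_{i\notin T}z_i'.\tag{6}$$

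For each $T$,

$$\int\varphi(\Psi)\prod_{i\in T}|e_i'|\prod_{i\notin T}z_i'\;\le\;\sum_{R\subseteq T}\int\varphi(\Psi)\prod_{i\in R}k_i\prod_{i\notin R}z_i'\;\le\;HM\sum_{R\subseteq T}(2\lambda\rho)^{|R|}=HML^{|T|}.\tag{7}$$

For the second inequality, apply the density bound and fix $v_R$. The remaining integral has the form $M(R^c,x)$. This proves (a).

(b) Put $q=\sum_{T\ne\emptyset}L^{|T|}|\det B_{TT}|$, and let $|B|$ be the entrywise absolute value of $B$. Expand the determinants over permutations and split each permutation into cycles. This gives

$$1+q\le\exp\Big(\sum_{l\ge1}L^l\operatorname{tr}(|B|^l)/l\Big)\le e^\delta,$$

because $\operatorname{tr}(|B|^l)\le\|B\|_F^l$ for $l\ge2$, and $L\|B\|_F\le1/2$.

As a function of $z$, the vector $e$ is a coordinate projection of $z$ plus a bounded vector. Since $\|B\|\le1/2$ and $\varphi$ has Gaussian decay, $M$ is finite.

For the same reason, each map $\Psi_I=z_I+B_{II}e_I+x$ is properly homotopic to $z_I(\cdot)$, and hence to the identity. Its degree is one, so the signed area formula [9] gives

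$$\int\varphi_I(\Psi_I)\det D\Psi_I\,dv=1.$$

The density hypothesis passes to marginals, so (6) and (7) apply to $\Psi_I$. Separating the term $T=\emptyset$ yields $1\ge M(I,x)-qM$. Thus $M\le1/(1-q)$, and part (a) gives $\mathbb E n\le(1+q)/(1-q)\le1+4\delta$. ∎

### 3.3. The case of small $F$

**Theorem 3.2.** *Under* (A$_0$) *and* (A$_p$)*, with probability at least $1-4\Lambda^2F^2$, problem* (1) *has exactly one d-stationary solution, and this solution is the global minimizer.*

*Proof.* We may assume $\Lambda F\le1/2$. Then $Q\succeq I/2$, so a global minimizer exists, and it is d-stationary.

Each row of $E$ has squared norm at most $F^2/2\le1/8$. By the Schur complement formula, the conditional variance of $b_i$ given the other entries of $b$ is at least $3\sigma^2/4$. Its conditional density is therefore at most $\rho=1/(2\sigma)$.

Lemma 3.1(b) applies with $L=\Lambda$ and $\delta=\Lambda^2F^2$. Hence $\mathbb P(n\ge2)\le\mathbb E n-1\le4\Lambda^2F^2$. ∎

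### 3.4. The case of general $F$

The cycle expansion above can diverge when $\Lambda F$ is large. We replace it by the following inequality.

**Lemma 3.3.** *If $E$ is symmetric with zero diagonal and $L\ge0$, then*

$$\sum_TL^{|T|}|\det E_{TT}|\le\exp(14L^2\|E\|_F^2).$$

*Proof.* Discard the zero rows and columns. Set

$$\pi_i=F^{-2}\sum_jE_{ij}^2,\qquad\kappa(i,j)=\frac{E_{ij}}{F\sqrt{\pi_i\pi_j}}.$$

Then $\pi$ is a probability vector and $\sum_i\pi_i\kappa(i,j)^2=1$ for every $j$. For independent indices $x_1,\dots,x_k$ with law $\pi$,

$$\sum_{|T|=k}|\det E_{TT}|=\frac{F^k}{k!}\,\mathbb E\big|\det[\kappa(x_s,x_t)]_{s,t\le k}\big|.$$

Let $X_s=\sum_{t<s}\kappa(x_s,x_t)^2$ and $Y_s=\sum_{t>s}\kappa(x_s,x_t)^2$. By Hadamard's inequality, the absolute determinant is at most $\prod_s(\sqrt{X_s}+\sqrt{Y_s})$.

For $J\subseteq\{1,\dots,k\}$, integrating from the largest index downward gives $\mathbb E\prod_{s\in J}X_s=\prod_{s\in J}(s-1)$. Integrating upward gives $\mathbb E\prod_{s\notin J}Y_s=\prod_{s\notin J}(k-s)$. Expand the product and apply Cauchy–Schwarz to each term. The expected absolute determinant is then at most

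$$\prod_s(\sqrt{s-1}+\sqrt{k-s})\le(2k)^{k/2}.$$

The term $k=1$ vanishes. With $u=\sqrt{2e}\,LF$, the whole sum is thus at most

$$1+\sum_{k\ge2}\frac{u^k}{\sqrt{k!}}\le1+\sqrt2\,u^2e^{u^2}\le e^{14L^2F^2}.\qquad∎$$

The next estimate uses the decoupling argument behind the Hanson–Wright inequality [16].

**Lemma 3.4.** *Let $(\xi_i,W_i)$ be independent pairs with $\xi_i$ standard normal, $\mathbb EW_i=0$, and $|W_i|\le2\Lambda$. Put $V=\xi/2+W$. There is an absolute constant $c_0\in(0,1/4]$ such that, whenever $\Lambda\|G\|\le c_0$,*

$$\mathbb E\exp(\xi^TGV)\le\exp\Big(C\Lambda\sum_i|G_{ii}|+C\Lambda^2\|G\|_F^2\Big).$$

*Proof.* By Cauchy–Schwarz we may treat the diagonal and off-diagonal parts separately, each doubled. The bound for the diagonal part follows from $|\xi_iV_i|\le2\Lambda(\xi_i^2+1)$.

The off-diagonal part is the average of $4\xi_I^TG_{I,I^c}V_{I^c}$ over all subsets $I$. By Jensen's inequality it suffices to treat one $I$. The vectors $\xi_I$ and $V_{I^c}$ are independent, and $\mathbb Ee^{tV_j}\le e^{5\Lambda^2t^2}$. Integrating over $V_{I^c}$ leaves

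$$\mathbb E\exp\big(C\Lambda^2\|G_{I,I^c}^T\xi_I\|^2\big)=\prod_j(1-2C\Lambda^2s_j^2)^{-1/2},$$

where the $s_j$ are the singular values of $G_{I,I^c}$. For small $c_0$ this is at most $\exp(2C\Lambda^2\|G\|_F^2)$. ∎

**Theorem 3.5.** *Assume* (A$_0$)*,* (A$_p$)*, and $Q\succeq\mu I$ with $0<\mu\le1$. Let $r$ be the number of eigenvalues of $E$ exceeding $c_0/\Lambda$ in absolute value, so that $r\le\Lambda^2F^2/c_0^2$. The number $n$ of d-stationary solutions of* (1) *satisfies*

$$\mathbb E n\le e^{C\Lambda^2F^2}\big(3\Lambda\sqrt m\,\mu^{-5/2}\big)^r.$$

*Proof.* Scale so that $\sigma=1$. The conditional density of $b_R$ given $b_{R^c}$ is at most $(2\pi)^{-|R|/2}\det((Q^{-1})_{RR})^{1/2}$. By eigenvalue interlacing this is at most $\mu^{-r/2}2^{-|R|}$. Lemmas 3.1(a) and 3.3 give

$$\mathbb E n\le\mu^{-r/2}Me^{14\Lambda^2F^2}.\tag{8}$$

It remains to bound $M$. Passing to a principal submatrix does not increase $F$ or $r$, and it preserves $Q\succeq\mu I$. A shift $x$ only changes the mean of $b$. So it suffices to bound, for arbitrary $\bar z$,

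$$(2\pi)^{-m/2}(\det Q)^{-1/2}\int\exp\Big(-\tfrac12\|Q(z-\bar z)-E\psi(z)\|_{Q^{-1}}^2\Big)dz.\tag{9}$$

Here $\psi(z)=z-\eta(z)$ satisfies $\|\psi\|_\infty\le\Lambda$, and $\|x\|_{Q^{-1}}^2=x^TQ^{-1}x$.

Since $\operatorname{tr}E=0$ and $t-\log(1+t)\le t^2$ for $t\ge-1/2$,

$$(\det Q)^{-1/2}\le e^{F^2/2}\mu^{-r/2}.\tag{10}$$

*Removing the outlying eigenvalues.* Let $\Pi$ project onto their eigenspace, and put $E_0=E(I-\Pi)$ and $Q_0=I+E_0$. The part of the squared norm in (9) belonging to this eigenspace is at least $\mu\|t-u\|^2$, where

$$t=\Pi(z-\bar z),\qquad u=Q^{-1}E\Pi\psi(z),\qquad\|u\|\le\Lambda\sqrt m/\mu.$$

With $s^2=2\Lambda^2m/\mu^3$, we have $\mu\|t-u\|^2\ge\|t\|^2/s^2-1$. Also

$$e^{-\|t\|^2/(2s^2)}=s^r\,\mathbb E_\zeta\,e^{-\|t-\zeta\|^2/2},\qquad\zeta\sim N(0,(s^2-1)\Pi).$$

Hence the integrand in (9) is at most

$$(\sqrt e\,s)^r\,\mathbb E_\zeta\exp\Big(-\tfrac12\|Q_0(z-\bar z-\zeta)-E_0\psi(z)\|_{Q_0^{-1}}^2\Big).\tag{11}$$

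For $r=0$ this is an identity.

*Centering.* Fix $\zeta$, and let $\xi$ now be standard Gaussian in $\mathbb R^m$. The map $z\mapsto\mathbb E\psi(z+\xi)$ is bounded and continuous. Brouwer's theorem therefore gives a point $z^0$ with

$$Q_0(z^0-\bar z-\zeta)=E_0\,\mathbb E\psi(z^0+\xi).$$

Substitute $z=z^0+\xi$ and $W=\mathbb E\psi(z^0+\xi)-\psi(z^0+\xi)$. The squared norm in (11) becomes

$$\|Q_0\xi+E_0W\|_{Q_0^{-1}}^2\ge\|\xi\|^2+2\xi^TE_0V,\qquad V=\xi/2+W.$$

We have $\Lambda\|E_0\|\le c_0$ and $\|E_0\|_F\le F$. The diagonal of $E_0$ is the negative of that of $E\Pi$. Its $\ell_1$-norm is therefore at most the nuclear norm of $E\Pi$, which is at most $\Lambda F^2/c_0$. Lemma 3.4 gives $\mathbb E\exp(-\xi^TE_0V)\le e^{C\Lambda^2F^2}$. Combining this with (8)–(11) completes the proof. ∎

## 4. The exact sparsity problem

In this section the penalty is (5), and $m$ may exceed $N$. Put $\theta=\lambda/\sigma$ and

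$$F_k=\max_{|U|\le k}\|E_{UU}\|_F.$$

Averaging over subsets of size $k$ gives

$$F_l^2\le\frac{l(l-1)}{k(k-1)}F_k^2\qquad(2\le k\le m,\ l\ge k).\tag{12}$$

When $m>N$, any solution of $Aw=y$ whose nonzero entries all exceed $\lambda$ in absolute value is d-stationary. Some sparsity restriction is therefore needed. With $\bar y=Aw^0$, define

$$\mathcal R_K=\sup_{\|w^0\|_0\le K}\mathbb P\big(\text{some d-stationary }w\text{ has }\|w\|_0\le2K\text{ and }Z(w)>\min Z\big).$$

The following is our main result.

**Theorem 4.1.** *Assume* (A$_0$)*, the penalty* (5)*, $2\le K\le m$, and $\lambda\ge6\sigma\sqrt{\log m}$. Suppose that no two columns of $A$ are parallel. Then*

$$c\min\Big\{1,\frac{\lambda^2F_K^2}{\sigma^2}\Big\}\;\le\;\mathcal R_K\;\le\;C\,\frac{\lambda^2F_K^2}{\sigma^2}+\frac3{m^2}.$$

*In particular, along any sequence of such problems with $m\to\infty$, $\mathcal R_K\to0$ if and only if $\lambda F_K/\sigma\to0$.*

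**Corollary 4.2.** *Under the same assumptions, every design with $m\ge2N$ satisfies*

$$\mathcal R_K\ge c\min\{1,K^2\log m/N\}.$$

*If $\max_{i\neq j}|E_{ij}|=O(N^{-1/2})$ and $\lambda=6\sigma\sqrt{\log m}$, then $\mathcal R_K=O(K^2\log m/N+m^{-2})$.*

*Proof.* As in Welch's bound [20], $\|Q\|_F^2\ge(\operatorname{tr}Q)^2/N$. Hence $F^2\ge m^2/N-m\ge m^2/(2N)$, and (12) gives $F_K^2\ge K^2/(4N)$. For the second claim use $F_K\le K\max|E_{ij}|$. ∎

An identity matrix placed beside a normalized Hadamard matrix satisfies both hypotheses of the corollary.

### 4.1. The upper bound

We may assume $F_K\le1/64$, since otherwise the bound is trivial. By (12), $F_{4K}\le1/12$. Put $\varepsilon=\sigma A^T\xi$. Except with probability $3e^{-\theta^2/16}\le3m^{-2}$, both of the following hold:

(i) $\|\varepsilon\|_\infty\le\lambda/2$;

(ii) every minimizer of $Z_0$ has at most $2K$ nonzero entries.

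Indeed, (i) fails with probability at most $me^{-\theta^2/8}$. For (ii), suppose that a minimizer has support $S$ of size $s>2K$. Comparison with $w^0$ shows that the projection of $\xi$ onto the span of the columns in $S\cup\operatorname{supp}w^0$ has squared norm at least $\theta^2s/2$. Since $\mathbb P(\chi_d^2\ge t)\le2^{d/2}e^{-t/4}$, a union bound gives probability at most $\sum_{s\ge1}(2me^{-\theta^2/8})^s$. Finally, $2me^{-\theta^2/8}\le e^{-\theta^2/16}\le1/4$.

We now construct a *nonrandom* set containing the supports of all sparse stationary solutions. Start from $U=\operatorname{supp}w^0$. As long as some $j\notin U$ has $\|E_{jU}\|^2>F_{2K}^2/(2K)$, add it to $U$. Each addition raises $\|E_{UU}\|_F^2$ by more than $F_{2K}^2/K$. So the process stops with $|U|\le2K$.

Assume (i), and let $w$ be d-stationary with $\|w\|_0\le2K$. Put $J=\operatorname{supp}w\setminus U$ and $d=w-w^0$. By (3), the entries of $Qd=\varepsilon-(z-w)$ are at most $3\lambda/2$ in absolute value. The vector $d$ is supported on $U\cup J$, which has at most $4K$ elements, and so $\|d\|\le6\lambda\sqrt K$. Furthermore,

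$$z_J=\varepsilon_J-E_{JU}d_U-E_{JJ}w_J.$$

By (3), both $\lambda\sqrt{|J|}$ and $\|w_J\|$ are at most $\|z_J\|$. Therefore

$$\|z_J\|\le\Big(\tfrac12+\tfrac6{\sqrt2}F_{2K}+F_{2K}\Big)\|z_J\|.$$

The factor is less than one, so $J=\emptyset$.

Every such $w$ is thus d-stationary for the problem restricted to $U$. By Theorem 3.2, that problem has only one d-stationary solution, except with probability $4\Lambda^2F_{2K}^2\le C\theta^2F_K^2$. By (ii) and subsection 2.2, this solution is a global minimizer of the full problem. This proves the upper bound.

### 4.2. The lower bound

Call a d-stationary solution *regular* if $|z_i|\ne\lambda$ for all $i$. If its support is $S$, then $w=D_Sz$ and $b=(I+ED_S)z$. Since $\det(I+ED_S)=\det Q_{SS}$, there is at most one regular solution for each support when $Q\succ0$.

**Proposition 4.3.** *There is an absolute constant $\epsilon>0$ with the following property. If $\theta\ge1$ and $0<\theta F\le\epsilon$, then for some $w^0\in\mathbb R^m$ there are at least two regular solutions with probability at least $c\theta^2F^2$.*

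*Proof.* Scale so that $\sigma=1$, and put $x=\theta F$. Let $n(b)$ count the regular solutions. We show that $\mathbb En-1$ is at least of order $x^2$, and then that large values of $n$ cannot account for this excess.

*Step 1: a change of measure.* Let $\mathbb P_0$ be the law under which $z=\theta\mathbf 1+\xi$, with $\xi$ standard Gaussian in $\mathbb R^m$. Every variable is then centered at the threshold. Choose $w^0$ by

$$Qw^0=\theta\mathbf 1+E\,\mathbb E_0\eta(z).$$

Put $S=\{i:|z_i|>\theta\}$, $W=\eta(z)-\mathbb E_0\eta(z)-\xi$, and $V=\xi/2+W$. Then $|W_i|\le2\theta$ and $z+E\eta(z)-Qw^0=Q\xi+EW$. Changing variables separately for each $S$ gives, for every $f\ge0$,

$$\mathbb E[n(b)f(b)]=\mathbb E_0\big[e^Yf(z+E\eta(z))\big],\tag{13}$$

where $Y=Y_1+Y_2$ and

$$Y_1=-\xi^TEV,\qquad Y_2=\log\det Q_{SS}-\tfrac12\log\det Q-\tfrac12W^TEQ^{-1}EW.$$

*Step 2: the first moment.* Lemma 3.4, applied to $\pm cE/x$, gives $\mathbb E_0e^{c|Y_1|/x}\le C$. For every $T$,

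$$\big|\log\det Q_{TT}+\tfrac12\|E_{TT}\|_F^2\big|\le F^3.$$

Also $\mathbb E_0\|EW\|^6\le Cx^6$, by the inequalities of Hoeffding and Minkowski. Hence $Y_2\le F^2$ and $\mathbb E_0|Y_2|^3\le Cx^6$. Using $e^Y\ge1+Y+Y^2/2+Y^3/6$ and $\mathbb E_0Y_1=0$, we obtain

$$\mathbb En\ge1+\mathbb E_0Y_2+\tfrac12\mathbb E_0Y_1^2-Cx^3.$$

Let $p=\mathbb P_0(i\in S)$, $\chi=\mathbb E_0\xi_iW_i$, and $\tau=\mathbb E_0W_i^2$. By independence of the coordinates,

$$\mathbb E_0Y_1^2=F^2\big[\tfrac14+\chi+\tau+(\tfrac12+\chi)^2\big],\qquad\mathbb E_0Y_2=F^2\big[\tfrac14-\tfrac12p^2-\tfrac12\tau\big]+O(x^3).$$

The terms in $\tau$ cancel, which leaves

$$\mathbb En\ge1+\tfrac12F^2\big[(1+\chi)^2-p^2\big]-Cx^3.$$

Let $\phi$ be the standard normal density. Gaussian integration by parts, including the two jumps of $\eta$, gives $1+\chi=p+\theta(\phi(0)+\phi(2\theta))$. The bracket is thus at least $\theta^2/(2\pi)$. For small $\epsilon$,

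$$\mathbb En\ge1+x^2/20.\tag{14}$$

*Step 3: multiplicities.* Under $\mathbb P_0$, write $\tilde n=n(z+E\eta(z))$, which is at least one almost surely. Condition on $S$. The $z_i$ remain independent, and their densities are at most one because $1/2\le p\le0.53$.

Put $e(\tilde z)=\eta(\tilde z)-D_S\tilde z$. The equation $\tilde z+E\eta(\tilde z)=z+E\eta(z)$ is equivalent to

$$\tilde z+Be(\tilde z)=z,\qquad B=(I+ED_S)^{-1}E.$$

We have $\|B\|_F\le2F$. From $B=E-ED_SB$ we also get $\sum_i|B_{ii}|\le2F^2$. Apply Lemma 3.1(b) with random right-hand side $z$, $\rho=1$, and $\delta\le42x^2$. It gives $\mathbb E_0(\tilde n-1)\le168x^2$.

By (13), for every positive integer $t$,

$$\mathbb E[n;\,n>t]\le2\,\mathbb P_0(\tilde n>t)+\mathbb E_0[e^Y;\,e^Y>2]\le336x^2/t+Cx^3.$$

The last term is bounded in this way because $e^Y>2$ forces $Y_1>1/2$. With $t=20000$ and $\epsilon$ small, the right side is at most $x^2/40$. Hence

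$$\mathbb En\le1+t\,\mathbb P(n\ge2)+x^2/40.$$

Together with (14), this gives $\mathbb P(n\ge2)\ge x^2/(40t)$. ∎

We can now prove the lower bound of Theorem 4.1. We may assume $F_2>0$ and $\epsilon\le1/6$. For an index set $U$, let $\Pi_U$ project onto the span of the corresponding columns. The event

$$\max_j|\sigma a_j^T(I-\Pi_U)\xi|\le\lambda/3\tag{15}$$

is independent of $\Pi_U\xi$. Its probability is at least $1-me^{-\theta^2/18}\ge1/2$.

*Case 1: $\theta F_2\le\epsilon$.* Let $k\le K$ be the largest integer with $\theta F_k\le\epsilon$. By (12), $F_{k+1}^2\le3F_k^2$, so

$$\theta^2F_k^2\ge\min(\theta^2F_K^2,\epsilon^2/3).$$

Let $U$ be a set of size $k$ attaining $F_k$. For $j\notin U$, (12) gives

$$\|E_{jU}\|^2\le\tfrac12(F_{k+1}^2-F_k^2)\le F_k^2/(k-1).$$

Take the signal supported on $U$ that Proposition 4.3 provides for the columns in $U$. If $w$ is d-stationary for this restricted problem and $j\notin U$, then

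$$z_j=E_{jU}Q_{UU}^{-1}(z_U-w_U)+\sigma a_j^T(I-\Pi_U)\xi.$$

The first term is at most $3F_k\lambda\le\lambda/2$ in absolute value. On the event (15), $w$ is therefore d-stationary for the full problem.

With probability at least $c\theta^2F_k^2$ we thus obtain two regular solutions with distinct supports in $U$. A regular solution with support $S$ has value $\frac12\|(I-\Pi_S)y\|^2+\frac12\lambda^2|S|$. For distinct subsets of $U$ these values differ almost surely. So one of the two solutions is not global.

*Case 2: $\theta F_2>\epsilon$.* After relabeling and a sign change, $\nu=E_{12}=\max|E_{ij}|$, and $0<\nu<1$. Take $\bar y=\lambda(a_1+a_2)/(1+\nu)$, so that $b_1$ and $b_2$ both have mean $\lambda$.

Put $x=\min(\nu\lambda,\sigma/4)$, so that $x\ge c\sigma$. With probability at least $c$, two things hold: (15) holds for $U=\{1,2\}$, and both coordinates of $\sigma\Pi_U\xi$ in the Gram–Schmidt basis of $(a_1,a_2)$ lie in $(0,x/2)$. On this event $b_1,b_2\in(\lambda,\lambda+x)$.

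Consider the vector whose only nonzero entry is $w_1=b_1$. It has $z_1=b_1>\lambda$ and $|z_2|=|b_2-\nu b_1|<\lambda$. The nonrandom part of its residual is $\lambda(a_2-\nu a_1)/(1+\nu)$. For $j\ge3$, the inner product of this vector with $a_j$ is at most

$$\lambda\min\Big\{\nu,\sqrt{(1-\nu)/(1+\nu)}\Big\}\le0.58\lambda$$

in absolute value. Hence $|z_j|\le0.58\lambda+x+\lambda/3<\lambda$, and the vector is d-stationary.

The same holds with the indices 1 and 2 exchanged. Since $b_1\ne b_2$ almost surely, the two objective values differ. Thus $\mathcal R_K\ge c$. This completes the proof of Theorem 4.1. ∎

### 4.3. Computing the global minimizer

When $\Lambda F$ is large, a single stationary solution need not be optimal. The same quantity then bounds the search needed to find the optimum.

**Theorem 4.4.** *Assume* (A$_0$)*, $\lambda>0$, and $Q\succeq\mu I$ with $0<\mu\le1$. Let $0<\alpha<1$ and $n_0=6m\Lambda/(\alpha\mu)$. There is a deterministic algorithm with input $(Q,b,\lambda,\sigma,\mu,\alpha)$ that, for every $\bar y$, returns the minimizer of $Z_0$ with probability at least $1-\alpha$. It uses $n_0^{O(k)}$ arithmetic operations, where*

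$$k=2+C\,\frac{\Lambda^2F^2\log^3n_0}{\alpha\mu}.$$

*Proof.* Almost surely the minimizer $w^*$ of $Z_0$ is unique and regular. Put $z^*=b-Ew^*$ and

$$\omega(t)=\frac{\big||t|-\lambda\big|}{\max(|t|,\lambda)},\qquad\omega_i=\omega(z_i^*),\qquad\Omega=\operatorname{diag}(\omega_i),\qquad G=\Omega^{-1/2}E\Omega^{-1/2}.$$

Inspection of the pieces of the graph of $\partial q_i$ shows that

$$(z_i-z_i^*)(w_i-w_i^*)\ge\omega_i(w_i-w_i^*)^2\qquad\text{whenever }z_i\in\partial q_i(w_i).\tag{16}$$

*Step 1: the margins $\omega_i$.* Let $\rho=(2\pi\mu\sigma^2)^{-1/2}$. We claim that $z_J^*$ has density at most $\rho^{|J|}$ for every index set $J$.

Condition on $b_{J^c}$. Then $b_J$ has density at most $\rho^{|J|}$. Off a null set, the map $b_J\mapsto z_J^*$ is injective. Indeed, $z_J^*$ determines $w_J^*$. By uniqueness of $w^*$, this determines $w_{J^c}^*$ as the minimizer of a problem that does not involve $b_J$. Finally, $b_J=z_J^*+(Ew^*)_J$.

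Where the optimal support is $S$, we have $z^*=(I+ED_S)^{-1}b$. By Jacobi's identity, the Jacobian of $b_J\mapsto z_J^*$ is $\det Q_{S\setminus J,S\setminus J}/\det Q_{SS}$. This is at least one because the columns have unit length. The claim follows.

Elementary integration gives

$$|\{t:\omega(t)<1/n_0\}|\le6\lambda/n_0,\qquad\int_{1/n_0\le\omega\le1/2}\frac{dt}{\omega(t)}\le10\lambda\log n_0.$$

Thus $\min_i\omega_i\ge1/n_0$ except with probability $\alpha/2$. Restricted to this event, the expectation of $\|G\|_F^2=\sum E_{ij}^2/(\omega_i\omega_j)$ is at most $F^2(2+10\lambda\rho\log n_0)^2$. By Markov's inequality, with probability at least $1-\alpha$,

$$\min_i\omega_i\ge1/n_0\qquad\text{and}\qquad2+32\|G\|_F^2\log(4m)\le k.\tag{17}$$

*Step 2: a few columns remove the negative curvature.* Assume (17). Let $E_i$ and $G_i$ denote columns. Include each index $i$ in a set $R$ independently, with probability

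$$\pi_i=\min\{1,\max(1/m,\,16\|G_i\|^2\log(4m))\}.$$

We use the matrix Chernoff bound [18]. It states that if independent positive semidefinite $m\times m$ matrices have norms at most $s$ and their means sum to $I$, then their sum is $\succeq I/2$ except with probability $me^{-1/(8s)}$.

Apply it to $I/2+\sum_{i\in R}G_iG_i^T/\pi_i$, conjugated by $(G^2+I/2)^{-1/2}$, with nonrandom summands split into small pieces. With probability at least $3/4$,

$$\sum_{i\in R}G_iG_i^T/\pi_i\succeq G^2/2-I/4.$$

Also $|R|\le k$ with probability at least $1/2$, so some $R$ has both properties. Since $I+G+G^2/2\succeq I/2$ and $1/(\omega_i\pi_i)\le mn_0$, this $R$ satisfies

$$\Omega+E+mn_0\sum_{i\in R}E_iE_i^T\succeq\Omega/4\succeq I/(4n_0).\tag{18}$$

*Step 3: the algorithm.* Let $\hat w=Q^{-1}b$. By (3), $\|E(w^*-\hat w)\|\le\lambda\sqrt m/\mu$. Enumerate all sets $R$ with $|R|\le k$. For each, enumerate a grid of $n_0^{O(k)}$ vectors $t$ that covers the ball of this radius about $(E\hat w)_R$ to within $\lambda/(20m^2n_0^2)$.

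For each pair $(R,t)$, run the proximal gradient method from $\hat w$ on

$$Z(w)+\tfrac12mn_0\|(Ew)_R-t\|^2.$$

Stop at a point $w$ having a subgradient $g$ with $\|g\|\le\lambda/(20n_0)$. The initial gap is at most $\lambda^2n_0^{O(1)}$, and the smooth part has an $n_0^{O(1)}$-Lipschitz gradient. By the usual descent estimate, $n_0^{O(1)}$ iterations suffice. Fit least squares on $\{i:|w_i|>\lambda/2\}$. Return the fit with the smallest value of $Z_0$.

Consider the set $R$ of Step 2 and the grid point $t$ nearest to $(Ew^*)_R$. Put $d=w-w^*$. From (2), (16), (18), and $\|E\|\le m$,

$$g^Td\ge\frac{\|d\|^2}{4n_0}-\frac{\lambda\|d\|}{20n_0}.$$

Hence $\|d\|\le0.4\lambda$. The nonzero entries of $w^*$ exceed $\lambda$ in absolute value, so this run selects exactly $\operatorname{supp}w^*$. ∎

## 5. Surrogate sparsity functions

Theorems 3.2 and 3.5 apply to each of the following families whenever the last column is at most one. The convexity argument of [1] requires it to be at most $\lambda_{\min}(Q)$.

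| Penalty | Slope at the origin | Lipschitz constant of $h'$ |
|---|---|---|
| SCAD with parameters $a,\lambda$ [8] | $\lambda$ | $1/(a-1)$ |
| MCP with parameters $a,\lambda$ [21] | $\lambda$ | $1/a$ |
| Transformed $\ell_1$: $\gamma(a+1)\lvert t\rvert/(a+\lvert t\rvert)$ | $\gamma(a+1)/a$ | $2\gamma(a+1)/a^2$ |
| Logarithmic: $\gamma\log(1+\lvert t\rvert/a)$ | $\gamma/a$ | $\gamma/a^2$ |

### 5.1. Some comments on the results

The limit of one on the concavity is the natural one. For MCP with $a<1$, and for the capped $\ell_1$ penalty, a single variable already has two local minimizers with positive probability, although $F=0$.

The exponent in Theorem 3.5 cannot be improved in general. Take the penalty (5) with $\theta\ge1$. Let $Q$ consist of $m/2$ diagonal blocks of size two, each with correlation $\nu\le c/\theta$. Then $r=0$ and $F^2=m\nu^2$. The blocks are independent, so Proposition 4.3 gives a signal for which

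$$\mathbb En\ge(1+c\theta^2\nu^2)^{m/2}\ge e^{c'\theta^2F^2}$$

with an absolute constant $c'>0$.

Theorem 4.1 concerns exact optimality, which is a stronger requirement than statistical accuracy. Restricted isometry bounds the operator norms of the matrices $E_{UU}$ and is enough for accuracy. Exact optimality is decided by their Hilbert–Schmidt norms. This accounts for the gap between $K\log m$ and $K^2\log m$ observations.

## 6. Concluding remarks and future work

For the exact dc formulation of best subset selection under Gaussian noise, with $\lambda\ge6\sigma\sqrt{\log m}$, we have characterized the designs on which sparse d-stationary solutions are global for all sparse signals. For designs of full column rank, the same Hilbert–Schmidt quantity bounds the number of stationary solutions and the cost of finding the best one.

Several questions remain open. The lower bound of Theorem 4.1 gives a fixed positive probability of failure when $\lambda F_K/\sigma$ is large, and we have not determined when this probability tends to one. Theorems 3.5 and 4.4 require full column rank, and the algorithm gives no certificate of optimality. Nonquadratic losses, constraints, and the nonseparable sparsity functions of [1] are not treated here.
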